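\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\Ball}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Local}{\mathsf{Local}}

\title{The Price of Each Inexact Derivative in Monotone Variational Inequalities: Lower Bounds, Near-Optimal Algorithms and a Parity Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

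\begin{document}
\maketitle

\begin{abstract}
We study monotone variational inequalities on a set of diameter $D$, where the operator has a $\delta_p$-Lipschitz derivative of order $p-1$. The oracle returns exact operator values and, for each $i<p$, the $i$-th derivative with error $\delta_i$. For fixed $p$, we show that the optimal dimension-free error after $T$ queries is $\sum_{i=1}^{p}\delta_iD^{i+1}/T^{(3i-1)/2}$, up to logarithmic factors. This improves every term but the first in the rate of Agafonov et al. The lower bound holds for all randomized methods, and for each term even when all other $\delta_j$ are zero. We then show that the answer changes if the operator is monotone and smooth within distance $4D/T^{3/2}$ of the feasible set. In that case all terms with even $i<p$ can be removed, by a method that never reads a derivative of even order and depends logarithmically on the size of the operator. No derivative of odd order can be omitted in this way, even for globally monotone operators. All bounds count oracle queries only.
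\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be a known compact convex set of diameter at most $D$, and let $F$ be a continuous operator on it. We consider the variational inequality $\VI(F,\X)$:
\begin{equation}\label{eq:vi}
\text{find } x^*\in\X \text{ such that } \la F(x^*),x-x^*\ra\ge 0\quad\text{for all }x\in\X .
\end{equation}
Throughout, $p\ge2$ is a fixed integer. The region where $F$ is monotone will matter, so for $\rho\in[0,\infty]$ we let $\X_\rho$ be the set of points within distance $\rho$ of $\X$.

\begin{assumption}[margin $\rho$]\label{as:main}
The operator $F$ is $C^{p-1}$ on an open set containing $\X_\rho$, and for all $x,y\in\X_\rho$
\[
\la F(x)-F(y),x-y\ra\ge0,\qquad \|\nabla^{p-1}F(x)-\nabla^{p-1}F(y)\|_\op\le L_{p-1}\|x-y\| .
\]
\end{assumption}
\noindent The usual setting for constrained problems is $\rho=0$.

\medskip\noindent{\bf Exact derivatives.}
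For Lipschitz operators, Mirror-Prox converges at the rate $O(1/T)$~\cite{nemirovski}, which is optimal for first-order methods~\cite{ouyang}. With derivatives up to order $p-1$, the rate $O(T^{-(p+1)/2})$ was obtained in~\cite{adil,perseus}, along with lower bounds for restricted classes of methods. Faster methods exist outside those classes. The rate $\tilde O(T^{-p})$ was reached in~\cite{halpern}, and the optimal exponent is now known to be $(3p-1)/2$~\cite{hzhang,xzhang,jiang}. The matching lower bound was first proved for a class of tensor methods~\cite{chen}, and then for arbitrary methods~\cite{hzhang,li}.

\medskip\noindent{\bf Inexact derivatives.}
Agafonov et al.~\cite{viji} allow an error $\delta_i$ in the $i$-th derivative. For $\rho=0$, their methods VIJI ($p=2$) and VIHI attain the rate
\begin{equation}\label{eq:old}
O\Big(\sum_{i=1}^{p-1}\frac{\delta_iD^{i+1}}{T^{(i+1)/2}}+\frac{L_{p-1}D^{p+1}}{T^{(p+1)/2}}\Big).
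\end{equation}
Their lower bound concerns $p=2$ and methods of dual extrapolation type. To our knowledge, no lower bound is known that separates the effect of $\delta_2,\dots,\delta_{p-1}$ from that of $L_{p-1}$.

\medskip\noindent{\bf Omitted derivatives.}
It is not obvious that each $\delta_i$ should appear in the rate at all. In convex minimization, Hessians suffice for third-order rates~\cite{superfast}; see also~\cite{superfast2} on the oracle complexity of such superfast methods. For unconstrained monotone equations with $p=3$, Jacobians suffice for the rate $\tilde O(T^{-4})$~\cite{aw,longtails}, whatever the value of $\delta_2$. We therefore ask:
\begin{center}\itshape
What is the optimal dependence on each of $\delta_1,\dots,\delta_{p-1}$?\\
Which derivatives does a high-order method need?
\end{center}

\noindent{\bf Optimality measure.}
As in~\cite{viji}, we measure the quality of $\hat x\in\X$ by
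\[
\gap(\hat x)=\max_{x\in\X}\la F(x),\hat x-x\ra,\qquad \res(\hat x)=\max_{x\in\X}\la F(\hat x),\hat x-x\ra .
\]
Monotonicity gives $\gap\le\res$. We prove lower bounds for $\gap$ and upper bounds for $\res$, so each holds for both measures.

\medskip\noindent{\bf Contributions.}
Put $\delta_p:=L_{p-1}$ and
\begin{equation}\label{eq:Ri}
R_i(T):=\frac{\delta_iD^{i+1}}{T^{(3i-1)/2}},\qquad i=1,\dots,p .
\end{equation}
\begin{enumerate}[leftmargin=16pt,itemsep=1pt]
\item For $\rho=0$, every randomized method with $T$ queries has worst-case error $\Omega(\sum_{i\le p}R_i(T))$ (Theorem~\ref{thm:lower}). The hard feasible set is a polytope. Its ambient dimension is $\exp(O(T\log T))$, or polynomial in $T$ for deterministic methods.
\item For $\rho=0$, a deterministic method reaches error $8\sum_{i\le p}R_i(T)$ with $O(T\log^3T)$ queries (Theorem~\ref{thm:upper}). So each exponent $(i+1)/2$ in~\eqref{eq:old} can be raised to $(3i-1)/2$, and no further.
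\item For $\rho\ge4D/T^{3/2}$, all of $\delta_2,\delta_4,\dots$ with index below $p$ disappear from the upper bound (Theorem~\ref{thm:odd}). The logarithms then also involve a bound on $F$ and $\nabla F$.
\item We determine exactly which sets of exact derivatives suffice for the optimal rate. For $\rho=0$, all orders are needed. For $\rho=\infty$, the odd orders are necessary and sufficient (Corollary~\ref{cor:which}).
\end{enumerate}

\noindent{\bf Comparison with H.~Zhang et al.~\cite{hzhang} and Li et al.~\cite{li}.}
These lower bounds hide information behind gates that vanish on an interval of width about $D/T^{3/2}$. A gate of that width whose $i$-th derivative has size $\delta_i$ forces $L_{p-1}\gtrsim\delta_i(T^{3/2}/D)^{p-i}$, that is, $R_p\gtrsim R_i$. Such instances cannot show that inexactness costs anything beyond the exact rate. Our instances for $i<p$ are polynomials with $L_{p-1}=0$. They have no flat regions, so information must be hidden in a different way. The outer loop of our upper bounds adapts the extrapolated warm starts and the second-difference estimate of~\cite{hzhang}.

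\medskip\noindent{\bf Comparison with Antonakopoulos and Wright~\cite{aw}.}
That work, like~\cite{longtails}, omits $\nabla^2F$ for $p=3$, with exact Jacobians and no constraints. Theorem~\ref{thm:odd} omits all even orders at once for every $p$, and allows constraints and errors in the remaining derivatives. Theorem~\ref{thm:lower} shows that the effect is lost when $F$ is monotone only on $\X$. There, methods that use exact Jacobians cannot beat $T^{-5/2}$ even on quadratic operators.

\section{Preliminaries}

{\bf Notation.}
Vector norms are Euclidean unless marked otherwise. We write $\Ball(v,r)$ for the closed ball and $P_K$ for the projection onto a closed convex set $K$. For a multilinear map, $\|\cdot\|_\op$ is its largest norm on unit arguments, and $A[h]^i$ means that $h$ is inserted in the first $i$ slots. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

\medskip\noindent{\bf Oracle and Taylor model.}
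\begin{assumption}\label{as:oracle}
A query at $v\in\X$ returns $F(v)$ and symmetric $i$-linear maps $G_i(v)$ with
$\|G_i(v)-\nabla^iF(v)\|_\op\le\delta_i$ for $i=1,\dots,p-1$.
\end{assumption}
The inexact Taylor model at $v$ is $\Psi_v(x)=F(v)+\sum_{i=1}^{p-1}\frac1{i!}G_i(v)[x-v]^i$. Taylor's formula for $\nabla F$ gives
\begin{equation}\label{eq:taylor}
\|\nabla F(x)-\nabla\Psi_v(x)\|_\op\le\tfrac14\Lambda(r)\quad\text{on }\X\cap\Ball(v,r),\qquad \Lambda(r):=4\sum_{i=1}^p\delta_ir^{i-1}.
\end{equation}
The assumption in~\cite{viji} is slightly weaker, since it bounds $G_i(v)-\nabla^iF(v)$ only after contraction with $[x-v]^{i-1}$ for $x\in\X$. It still implies~\eqref{eq:taylor}, which is all that Section~\ref{sec:method} uses. Thus Sections~\ref{sec:method} and~\ref{sec:lower} apply under either version.

\medskip\noindent{\bf Methods.}
A method knows $\X$, $D$ and $\delta_1,\dots,\delta_p$. Its queries and its output $\hat x\in\X$ are arbitrary measurable functions of the earlier answers and a random seed. Only queries are counted. In particular, as in~\cite{hzhang}, solving a variational inequality whose operator and domain are already known is free.

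\section{Extrapolated proximal algorithm}\label{sec:method}

{\bf The local subproblem.}
Given $v,w\in\X$ and $r,\lambda>0$, put
\begin{equation}\label{eq:local}
H(x)=F(x)+\lambda(x-w),\qquad K=\X\cap\Ball(v,r).
\end{equation}
By strong monotonicity, $\VI(H,K)$ has a unique solution. A call $\Local(v,r,w,\lambda,\zeta)$ must return a point of $K$ within distance $\zeta$ of that solution. This is an operator version of the ball oracle of~\cite{ball}. The algorithm accesses $F$ through such calls, and the errors $\delta_i$ determine how large $\lambda$ must be.

\begin{lemma}\label{lm:local}
Let Assumption~\ref{as:main} with $\rho=0$ and Assumption~\ref{as:oracle} hold. If $\lambda\ge\Lambda(r)$, then $\Local(v,r,w,\lambda,\zeta)$ can be implemented with $O(\log(2+r/\zeta))$ queries.
\end{lemma}

\noindent{\bf The outer loop.}
Fix $x_0\in\X$, and let $x(\mu)$ solve $\VI(F+\mu(\cdot-x_0),\X)$. Then $\res(x(\mu))\le\mu D^2$. Algorithm~\ref{alg:outer} halves $\mu$ repeatedly, and moves from $x(2\mu)$ to $x(\mu)$ by proximal steps. These steps have length $O(D/T)$, but linear extrapolation predicts them to within $O(D/T^{3/2})$ on average. Local solves of the smaller radius therefore suffice.

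\begin{algorithm}[ht]
\caption{Extrapolated proximal method}\label{alg:outer}
\begin{algorithmic}
\STATE {\bf Input:} integers $T\ge2$, $m\ge0$; numbers $\mu_*>0$, $0<\zeta\le D/(8T^2)$; a point $u\in\X$.
\STATE Set $r=D/T^{3/2}$, $\zeta'=\zeta/(2T+2)$, $k_*=\lceil(T+1)\ln(2D/\zeta)\rceil$.
\FOR{$j=m-1,\dots,0$}
\STATE Set $\mu=2^j\mu_*$ and $u_{-1}=u_0=u$.
\FOR{$k=0,\dots,k_*-1$}
\STATE Set $w=(x_0+Tu_k)/(T+1)$ and $v^+=P_\X(2u_k-u_{k-1})$.
\REPEAT
\STATE Set $v=v^+$, then $v^+=\Local(v,r,w,(T+1)\mu,\zeta')$.
\UNTIL{$\|v^+-v\|\le3r/4$}
\STATE Set $u_{k+1}=v^+$.
\ENDFOR
\STATE Set $u=u_{k_*}$.
\ENDFOR
\STATE {\bf Output:} $u$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:outer}
Let $F$ be continuous and monotone on $\X$. If the input of Algorithm~\ref{alg:outer} is within $\zeta$ of $x(2^m\mu_*)$, then its output is within $\zeta$ of $x(\mu_*)$. It makes $O(mT\log(D/\zeta))$ calls to $\Local$, all with $\lambda\ge T\mu_*$.
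\end{lemma}

\noindent{\bf Convergence.}
One initial local solve and one final model step complete the method.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} with $\rho=0$ and Assumption~\ref{as:oracle} hold. For every integer $T\ge2$, a deterministic method makes $O(T\log^3T)$ queries and returns $\hat x\in\X$ with
\[
\res(\hat x)\le8\Big(\sum_{i=1}^{p-1}\frac{\delta_iD^{i+1}}{T^{(3i-1)/2}}+\frac{L_{p-1}D^{p+1}}{T^{(3p-1)/2}}\Big).
\]
\end{theorem}

\section{The lower bound}\label{sec:lower}

To isolate one error level, we give the method all other information. The \emph{oracle without order $i$} accepts any point of $\R^d$. It returns $F$ and its derivatives of every order exactly, except that $\nabla^iF$ is replaced by zero.

\begin{theorem}\label{thm:lower}
Let $1\le i\le p$, $T\ge1$ and $D,\delta>0$. There is a polytope $\X\subset\R^d$ of diameter at most $D$, with $d\le\exp(O(T\log(T+1)))$, such that the following holds for every randomized method making $T$ queries to the oracle without order $i$. Here $c>0$ depends only on $p$.
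\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item There is a polynomial operator $F$ of degree at most $i$, monotone on $\X$, with $\|\nabla^iF\|_\op\le\delta$ and $\|F\|+D\|\nabla F\|_\op\le\delta D^i$ on $\X$, such that with probability at least $3/4$
\[
\gap(\hat x)\ge c\,\frac{\delta D^{i+1}}{T^{(3i-1)/2}} .
\]
For $i=1$, this operator is monotone on $\R^d$.
\item If $i$ is odd, the same holds for an operator that is monotone on $\R^d$, with the exponent $(3i+1)/2$ in place of $(3i-1)/2$.
\end{enumerate}
For deterministic methods, one can take $d\le(T+1)^{O(1)}$.
\end{theorem}

The construction starts from the saddle function $\sum_jy_j(x_{j-1}-x_j)^i$. Polynomial chains of this type were used against restricted methods in~\cite{adil,perseus,chen}. Two difficulties arise with arbitrary methods.

First, convexity in $x$ relies on $y_j\ge0$ and, for odd $i\ge3$, on $x_{j-1}\ge x_j$. A secret rotation of these constraints would be visible in the feasible set. We instead hide the chain as one path in a large tree, and build $\X$ from the convex hull of all paths. The inequalities then hold, up to a small error, along every path at once.

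Second, an exact answer at one random point could expose the whole chain. We mask the coefficients with a fixed Gaussian tensor of small norm. The information gained per query is then controlled by a truncated likelihood ratio, in the spirit of the query lower bounds for PCA in~\cite{simchowitz}.

With $\delta=\delta_i$, the instance in (a) satisfies Assumption~\ref{as:main} with $\rho=0$ and Assumption~\ref{as:oracle}, whatever the other $\delta_j\ge0$ are. Indeed, for $i<p$ the derivative $\nabla^{p-1}F$ is constant. For $i=p$ it is $\delta_p$-Lipschitz, and all derivatives up to order $p-1$ are exact. Taking the worst $i$ and comparing with Theorem~\ref{thm:upper} gives the complexity.

\begin{corollary}\label{cor:minimax}
Let $N_\e=\max_{1\le i\le p}(\delta_iD^{i+1}/\e)^{2/(3i-1)}$ exceed a sufficiently large constant. Under Assumption~\ref{as:main} with $\rho=0$ and Assumption~\ref{as:oracle}, the worst-case number of queries needed for accuracy $\e$, over all $d$ and $\X$, is $\Omega(N_\e)$ and $O(N_\e\log^3N_\e)$. This holds for $\gap$ and for $\res$, for deterministic methods and for randomized methods that succeed with probability $1/2$.
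\end{corollary}

In particular, up to logarithms, the exact-oracle rate is retained if and only if
$\delta_i\lesssim L_{p-1}(D/T^{3/2})^{p-i}$ for all $i<p$.

\section{Monotonicity near the feasible set}\label{sec:odd}

We now assume a small positive margin $\rho$. Queries are still made only in $\X$. Put
\[
\I=\{i:\ 1\le i\le p-1,\ i\text{ odd}\}\cup\{p\},
\]
and let $M>0$ be a known bound on $\|F\|+D\|\nabla F\|_\op$ over $\X$.

\medskip\noindent{\bf A trust region from odd derivatives.}
The quantity $\la F(x+u)-F(x),u\ra$ involves only the symmetric part of the Jacobian. The next lemma shows that it nevertheless controls the whole nonlinearity of $F$. It is an analogue of Korn's inequality, with a constant independent of the dimension and of the shape of the region.

\begin{lemma}\label{lm:korn}
Let $F$ be monotone on $\Ball(x,s)$, and let $U=-U\subset\Ball(0,s)$. Suppose that $\la F(x+u)-F(x),u\ra\le\beta$ for all $u\in U$. Then for all $y,y'\in x+\frac12\conv U$ and $z\in\conv U$, the function $t\mapsto\la F(y+t(y'-y)),z\ra$ is within $9\beta$ of an affine function on $[0,1]$.
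\end{lemma}

Monotonicity at the reflected point $x-u$ gives
\begin{equation}\label{eq:reflect}
\la F(x+u)-F(x),u\ra\le2\psi_x(u),\qquad \psi_x(u):=\tfrac12\la F(x+u)-F(x-u),u\ra .
\end{equation}
Derivatives of even order cancel in the expansion of $\psi_x$. We can therefore approximate it by
\[
\hat\psi_x(u)=\sum_{i\le p-1,\ i\text{ odd}}\tfrac1{i!}\la G_i(x)[u]^i,u\ra .
\]
Algorithm~\ref{alg:trust} uses higher derivatives only to form a sublevel set of $\hat\psi_x$. Inside the resulting region it takes a constant number of damped Newton steps. Their analysis follows the gap-function descent of Marcotte and Dussault~\cite{md}, with an affine-invariant error bound as in contracting-point methods~\cite{dn}. The constant $C_p\ge1$ comes from Lemma~\ref{lm:oned}.

\begin{algorithm}[ht]
\caption{$\Local(v,r,w,\lambda,\zeta)$ without derivatives of even order}\label{alg:trust}
\begin{algorithmic}
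\STATE {\bf Initialization:} define $H,K$ by~\eqref{eq:local}; set $x=v$, $\Delta=(M+\lambda D)r$, $\theta_0=1/(256C_p^2)$.
\WHILE{$\Delta>\lambda\zeta^2$}
\STATE Set $s=\min\{4r,2\sqrt{\Delta/\lambda}\}$ and $U=\{u:\|u\|\le s,\ \hat\psi_x(u)\le3C_p\Delta\}$.
\STATE Set $Q=K\cap(x+\frac12\conv U)$ and $y=x$.
\FOR{$k=0,\dots,\lceil\theta_0^{-1}\ln\theta_0^{-1}\rceil$}
\STATE Let $\bar y$ solve $\VI(\ell,Q)$, where $\ell(z)=H(y)+(G_1(y)+\lambda I)(z-y)$.
\STATE Set $y=y+\theta(\bar y-y)$, with $\theta=1$ if $k=0$ and $\theta=\theta_0$ otherwise.
\ENDFOR
\STATE Set $x=y$ and $\Delta=\Delta/2$.
\ENDWHILE
\STATE {\bf Output:} $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:trust}
Let Assumption~\ref{as:main} hold with $\rho\ge4r$, and let Assumption~\ref{as:oracle} hold for odd $i$. If $\lambda\ge32\sum_{i\in\I}\delta_i(4r)^{i-1}$, then Algorithm~\ref{alg:trust} implements $\Local(v,r,w,\lambda,\zeta)$ with $O\big(\log(2+\frac{(M+\lambda D)r}{\lambda\zeta^2})\big)$ queries.
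\end{lemma}

\noindent{\bf Convergence.}
Running Algorithm~\ref{alg:outer} with this local solver removes the even terms.

\begin{theorem}\label{thm:odd}
Let $T\ge2$ be an integer. Let Assumption~\ref{as:main} hold with $\rho\ge4D/T^{3/2}$, and let Assumption~\ref{as:oracle} hold for odd $i$. For any positive
\[
\e\ge\sum_{i\le p-1,\ i\text{ odd}}\frac{\delta_iD^{i+1}}{T^{(3i-1)/2}}+\frac{L_{p-1}D^{p+1}}{T^{(3p-1)/2}},
\]
a deterministic method that uses only $F,G_1,G_3,G_5,\dots$ returns $\hat x\in\X$ with $\res(\hat x)=O(\e)$ after $O\big(T\log^3(T+MD/\e)\big)$ queries.
\end{theorem}

The $\delta_1$ term is optimal by Theorem~\ref{thm:lower}(a). The $L_{p-1}$ term is optimal for $\res$ by~\cite[Theorem 3.5]{li}. That theorem forces a saddle gap of $\Omega(R_p(T))$ on a globally convex-concave function, for randomized methods with exact derivatives, and the saddle gap is at most $\res$. For odd $3\le i<p$, Theorem~\ref{thm:lower}(b) shows that the $\delta_i$ term cannot be removed, but leaves a factor $T$ between the bounds. This factor does not affect which derivatives are needed.

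\begin{corollary}\label{cor:which}
Let the oracle return only $F$ and the exact derivatives whose orders lie in $\mathcal S\subseteq\{1,\dots,p-1\}$. Call $\mathcal S$ sufficient if some method reaches $\gap(\hat x)\le\e$ with probability $1/2$, for all $d$ and $\X$, using
\[
O\big((1+L_{p-1}D^{p+1}/\e)^{a}\log^{b}(2+MD/\e)\big)
\]
queries, for some constants $a,b$. For $\rho=0$, only the full set is sufficient. For $\rho=\infty$, a set is sufficient if and only if it contains every odd $i\le p-1$. Every sufficient set attains the exponent $a=2/(3p-1)$, up to logarithms.
\end{corollary}

\section{Conclusion}

In the monotone setting of~\cite{viji}, we found the dimension-free cost of the error in each derivative, up to logarithms, for deterministic and randomized methods. We also showed that a margin of monotonicity and smoothness of width $4D/T^{3/2}$ makes all derivatives of even order dispensable. Three questions remain open. For globally monotone operators, the exponent of $\delta_i$ for odd $3\le i<p$ is only located between $(3i-1)/2$ and $(3i+1)/2$. Our randomized lower bound needs exponential dimension, and we do not know whether polynomial dimension suffices. Finally, Algorithm~\ref{alg:trust} works on the convex hull of a polynomial sublevel set, and we have not bounded its arithmetic cost.

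\appendix

\section{Proofs of Lemmas~\ref{lm:local},~\ref{lm:outer} and Theorem~\ref{thm:upper}}

\subsection{Proof of Lemma~\ref{lm:local}}

Query $v$ and put $e=F-\Psi_v$. By~\eqref{eq:taylor}, $e$ is $\lambda/4$-Lipschitz on $K$. So the known operator $H-e=\Psi_v+\lambda(\cdot-w)$ is $3\lambda/4$-strongly monotone on $K$. Start from $y_0=v$, and let $y_{k+1}$ solve $\VI(H-e+e(y_k),K)$. Each step needs one value of $F$. The solution $y$ of $\VI(H,K)$ also solves $\VI(H-e+e(y),K)$. Adding the two variational inequalities gives
\[
\tfrac{3\lambda}4\|y_{k+1}-y\|\le\|e(y_k)-e(y)\|\le\tfrac\lambda4\|y_k-y\| .
\]
Hence $\|y_k-y\|\le3^{-k}r$. \qed

\subsection{Proof of Lemma~\ref{lm:outer}}

The parameters satisfy $\zeta\le r$ and $\zeta'\le r^2/(16D)\le r/16$. Consider the stage with parameter $\mu$, and assume by induction that $\|u_0-x(2\mu)\|\le\zeta$. For $u\in\R^d$, let $\mathcal Ju$ solve the variational inequality on $\X$ with operator $F(x)+\mu(x-x_0)+T\mu(x-u)$. Monotonicity gives
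\begin{equation}\label{eq:firm}
\|\mathcal Ju-\mathcal Ju'\|^2\le q\la\mathcal Ju-\mathcal Ju',u-u'\ra,\qquad q=\tfrac T{T+1}.
\end{equation}
Thus $\mathcal J$ is a $q$-contraction, and its fixed point is $x(\mu)$.

\medskip\noindent\emph{The repeat loop.}
In step $k$, the point $y^*=\mathcal Ju_k$ solves $\VI(H,\X)$. Let $y$ solve $\VI(H,K)$ for the current center $v$. We claim that $\la y-v,y^*-y\ra\ge0$. Otherwise $y\ne y^*$, and $y+t(y^*-y)\in K$ for small $t>0$, so $\la H(y),y^*-y\ra\ge0$. Together with $\la H(y^*),y-y^*\ra\ge0$, this contradicts strong monotonicity. It follows that
\[
\|y-y^*\|^2\le\|v-y^*\|^2-\|y-v\|^2 .
\]
If the loop stops, then $\|y-v\|<r$. The ball constraint is inactive, so $y=y^*$ and $\|u_{k+1}-\mathcal Ju_k\|\le\zeta'$. If it does not stop, then $\|y-v\|\ge r/2$, and
\[
\|v^+-y^*\|^2\le\|y-y^*\|^2+2D\zeta'\le\|v-y^*\|^2-r^2/8 .
\]
Step $k$ therefore makes at most $1+8b_k^2/r^2$ calls, where $b_k=\|2u_k-u_{k-1}-\mathcal Ju_k\|$.

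\medskip\noindent\emph{Accuracy.}
By contraction, $\|u_k-x(\mu)\|\le q^kD+(T+1)\zeta'=q^kD+\zeta/2$. For $k=k_*$ this is at most $\zeta$, which completes the induction over stages.

\medskip\noindent\emph{Number of calls.}
Define the exact orbit by $\bar u_{-1}=\bar u_0=x(2\mu)$ and $\bar u_{k+1}=\mathcal J\bar u_k$ for $k\ge0$. Put $d_k=\bar u_{k+1}-\bar u_k$. The definition of $x(2\mu)$ gives $\bar u_0=\mathcal J(\bar u_0-(\bar u_0-x_0)/T)$, so $\|d_0\|\le D/T$. For $k\ge1$,~\eqref{eq:firm} implies $\|d_k-d_{k-1}\|^2\le\|d_{k-1}\|^2-\|d_k\|^2$. Since $d_{-1}=0$,
\[
\sum_{k\ge0}\|d_k-d_{k-1}\|^2\le2\|d_0\|^2\le2Tr^2 .
\]
Also $\|u_k-\bar u_k\|\le\zeta$ for all $k$, because $q\zeta+\zeta'\le\zeta$. Hence $b_k\le\|d_k-d_{k-1}\|+4r$ and $\sum_{k<k_*}b_k^2/r^2\le4T+32k_*$. Each stage makes $O(k_*)$ calls. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If all $\delta_i$ vanish, one query determines $F$ on $\X$. Otherwise set
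\[
r=\frac D{T^{3/2}},\quad \mu_*=\frac{\Lambda(r)}T,\quad m=\Big\lceil\log_2\frac{\Lambda(D)}{\mu_*}\Big\rceil,\quad \mu_0=2^m\mu_*,\quad \zeta=\frac{2^{-m}D}{8T^2}.
\]
Since $\Lambda(D)/\mu_*\le T^{(3p-1)/2}$, both $m$ and $\log(D/\zeta)$ are $O(\log T)$. Start Algorithm~\ref{alg:outer} from $\Local(x_0,D,x_0,\mu_0,\zeta)$, which is within $\zeta$ of $x(\mu_0)$. Lemma~\ref{lm:local} applies to this call and to all later ones. By Lemma~\ref{lm:outer}, after $O(T\log^3T)$ queries we have a point $u$ within $\zeta$ of $x_*:=x(\mu_*)$.

Query $u$, and let $\hat x$ solve the variational inequality on $\X$ with operator
\[
\Psi_u(x)+\mu_*(x-x_0)+\mu_0(x-u).
\]
By~\eqref{eq:taylor}, the vector $e=F(\hat x)-\Psi_u(\hat x)$ satisfies $\|e\|\le\frac{\mu_0}4\|\hat x-u\|$. Add the inequalities defining $\hat x$ and $x_*$, and use monotonicity, to get $\la\mu_0(\hat x-u)-e,\hat x-x_*\ra\le0$. Thus $\|\hat x-x_*\|\le\zeta+\frac14\|\hat x-u\|$, and so $\|\hat x-u\|\le8\zeta/3$. The inequality defining $\hat x$ now gives
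\[
\res(\hat x)\le D\big(\mu_*D+\tfrac54\mu_0\|\hat x-u\|\big)\le2\mu_*D^2=8\sum_{i=1}^pR_i(T).
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Put $N=T+1$ and $\eta=c_0N^{-(3i+1)/2}$. The constant $c_0\in(0,1/8]$ is fixed in Lemma~\ref{lm:geometry}. The constants $C,C_1,C_2,C_3$ depend only on $i$, and not on $c_0$. We build the instance at diameter $4\sqrt N$ and rescale at the end.

\subsection{The feasible set}

\begin{lemma}\label{lm:tree}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\sqrt n\ge256N^3/\eta^2$ and $b=\lceil e^{\sqrt n}\rceil$. Then the nodes $v$ of the complete $b$-ary tree of depth $N$ can be labelled with unit vectors $a_v\in\R^n$ so that:
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item $|\la a_v,a_w\ra|\le\eta/(4N)$ whenever $v\ne w$;
\item for every internal node, every subspace $V$ with $\dim V\le2N$ and every $0<\theta\le\sqrt n/2$, the fraction of its children $w$ with $\|P_Va_w\|^2>2N\theta/n$ is at most $6Ne^{-\theta/2}$.
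\end{enumerate}
\end{lemma}

\begin{proof}
Draw the labels independently and uniformly from $\{\pm n^{-1/2}\}^n$. There are at most $2e^{2N\sqrt n}$ nodes. By Hoeffding's inequality, (i) fails with probability at most
\[
4\exp\big(4N\sqrt n-n\eta^2/(32N^2)\big)\le4e^{-4N\sqrt n}.
\]
For (ii) we use the Vapnik--Chervonenkis inequality~\cite[Chapters 12--13]{dgl}: for $b$ independent samples from a distribution on $\R^n$, the empirical and true measures of all open half-spaces differ by at most $\tau$, except with probability $8(b+1)^{n+1}e^{-b\tau^2/32}$. Apply it with $\tau=b^{-1/4}/2$ to the children of each node. Since $N\le\sqrt n$, the total failure probability is at most $16e^{2n}(b+1)^{n+1}e^{-\sqrt b/128}$, which tends to zero as $n\to\infty$.

Outside these events, fix a unit vector $q$. By Hoeffding's inequality, the fraction of children with $\la a_w,q\ra^2>\theta/n$ is at most $2e^{-\theta/2}+b^{-1/4}\le3e^{-\theta/2}$. A union bound over an orthonormal basis of $V$ gives (ii).
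\end{proof}

For a path $\pi=(\pi_0,\dots,\pi_N)$ from the root to a leaf, put $m_\pi=\sum_ja_{\pi_j}$. Define
\[
\mathcal P=\conv\{m_\pi:\pi\text{ a path}\},\qquad \X=\mathcal P\times\mathcal P\subset\R^{2n}.
\]
By (i), $\|m_\pi\|^2\le(N+1)(1+\eta/4)\le2N$, so $\X\subset\Ball(0,2\sqrt N)$. Write $x\in\mathcal P$ as a convex combination of the $m_\pi$, and let $\alpha_x(v)$ be the total weight of the paths through $v$. Along any path, $\alpha_x$ is nonnegative and nonincreasing, and it equals $1$ at the root. By (i), $|\la a_v,x\ra-\alpha_x(v)|\le\eta/2$.

\subsection{The hard operators}

An instance is specified by a path $\pi$, vectors $e_0,\dots,e_N\in\R^n$ and a tensor $E\in(\R^{2n})^{\otimes(i+1)}$ such that
\begin{equation}\label{eq:admissible}
\|e_j-a_{\pi_j}\|\le\eta/(2N),\qquad\|E\|_\op\le\eta .
\end{equation}
These conditions and (i) imply
\begin{equation}\label{eq:coords}
|\la e_j,x\ra-\alpha_x(\pi_j)|\le\eta\quad(x\in\mathcal P),\qquad \sum_j\la e_j,x\ra^2\le4\|x\|^2\quad(x\in\R^n).
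\end{equation}
For the second inequality, note that the matrix with columns $e_j$ has norm at most $\sqrt{1+\eta/4}+\eta\sqrt{N+1}/(2N)\le2$.

For $j=1,\dots,N$ put $g_j=(e_{j-1}-e_j,0)$ and $h_j=(0,e_j)$. In the two parts of the theorem we take, with $S=\sum_{j=1}^NS_j$,
\begin{align*}
\text{(a)}\quad&S_j=i\,h_j\otimes g_j^{\otimes i}-g_j^{\otimes i}\otimes h_j,&F(\xi)&=(S+E)[\xi]^i+C_1\eta N^{(i-1)/2}\,\xi,\\
\text{(b)}\quad&S_j=g_j^{\otimes(i+1)},&F(\xi)&=(S+E)[\xi]^i+i\eta\|\xi\|^{i-1}\xi .
\end{align*}
Both are polynomials of degree at most $i$, since $i$ is odd in (b).

\begin{lemma}\label{lm:geometry}
For suitable $C_1$ and $c_0$, every instance satisfying~\eqref{eq:admissible} has the following properties.
\begin{enumerate}[leftmargin=18pt]
\item $F$ is monotone on $\X$. It is monotone on $\R^{2n}$ in case (b), and in case (a) with $i=1$.
\item On $\X$, $\|\nabla^iF\|_\op\le C$ and $\|F\|+4\sqrt N\|\nabla F\|_\op\le CN^{i/2}$.
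\item Let $\hat\xi=(\hat x,\hat y)\in\X$ satisfy $|\la e_N,\hat x\ra|\le1/4$. Then $\gap(\hat\xi)\ge4^{-i-2}N^{1-i}$ in case (a), and $\gap(\hat\xi)\ge4^{-i-2}N^{-i}$ in case (b).
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_j=\la g_j,\xi\ra$ and $y_j=\la h_j,\xi\ra$. By~\eqref{eq:coords}, both $\sum_j\la g_j,w\ra^2$ and $\sum_j\la h_j,w\ra^2$ are at most $16\|w\|^2$.

1. The Jacobian of $E[\xi]^i$ has norm at most $i\eta\|\xi\|^{i-1}$. In case (a), $S_j[\xi]^i=iy_jz_j^{i-1}g_j-z_j^ih_j$. The quadratic form of its Jacobian is
\[
w\mapsto i(i-1)\,y_jz_j^{i-2}\la g_j,w\ra^2,
\]
read as zero for $i=1$. On $\X$, both $y_j$ and $z_j$ lie within $2\eta$ of $[0,1]$, by~\eqref{eq:coords}. The sum of these forms is therefore at least $-C\eta\|w\|^2$. For large $C_1$, the linear term of $F$ compensates for this and for $E$. When $i=1$, the Jacobian is constant, so monotonicity is global. In case (b), $S[\xi]^i$ is the gradient of the convex function $\sum_jz_j^{i+1}/(i+1)$, and the last term of $F$ has Jacobian $\succeq i\eta\|\xi\|^{i-1}I$.

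2. Apply the Cauchy--Schwarz inequality over $j$ to two slots of $S$, and bound the other factors by $4$. This gives $\|S\|_\op\le C$, and both estimates follow.

3. By~\eqref{eq:coords}, $\alpha_{\hat x}(\pi_N)\le1/2$. So the numbers $\beta_j=\alpha_{\hat x}(\pi_{j-1})-\alpha_{\hat x}(\pi_j)\in[0,1]$ sum to at least $1/2$. Test the gap at
\[
\xi=\big(\tfrac12(\hat x+m_\pi),\,m_\pi\big)\in\X .
\]
Up to errors of at most $2\eta$ each, we have
\[
y_j=1,\qquad z_j=\beta_j/2,\qquad\la g_j,\hat\xi-\xi\ra=\beta_j/2,\qquad\la h_j,\hat\xi-\xi\ra\in[-1,0].
\]
Let $k=i$ in case (a) and $k=i+1$ in case (b). By Jensen's inequality,
\[
\la S[\xi]^i,\hat\xi-\xi\ra\ge\sum_j(\beta_j/2)^k-CN\eta\ge4^{-k}N^{1-k}-CN\eta .
\]
The other two terms of $F$ contribute at most $C\eta N^{(i+1)/2}$ in absolute value. The total error is at most $Cc_0N^{-i}$, and a small $c_0$ gives the claim.
\end{proof}

\subsection{What the queries reveal}

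Let $\xi_1,\dots,\xi_T$ be the queries, and let $\xi_N=\hat\xi$ be the output. Let $V_t\subset\R^n$ be the span of both blocks of $\xi_1,\dots,\xi_t$, so that $\dim V_t\le2N$. Let $P_t$ be the projection of $\R^{2n}$ onto $V_t\times V_t$. On the tensor space, with its Frobenius norm $\|\cdot\|_F$, define
\[
\Pi_t=I-(I-P_t)^{\otimes(i+1)},\qquad\Pi_0=0 .
\]
These are orthogonal projections with increasing ranges.

The first $t$ answers depend on the instance only through $\Pi_t(S+E)$. Indeed, the last term of $F$ is known, and the answers of order at least $i$ are zero. The value and the derivatives of order below $i$ at $\xi_s$, $s\le t$, are sums of contractions of $S+E$ in which some slot contains $\xi_s$. Every such contraction annihilates $(I-\Pi_t)(S+E)$.

\subsection{Deterministic methods}

We use a resisting oracle~\cite{ny}. Take $E=0$ and the smallest $n$ allowed by Lemma~\ref{lm:tree}, which is $N^{O(1)}$. Let $e_0$ be the label of the root, and let $\theta=2\ln(12N)\le\sqrt n/2$. For $t=1,\dots,N$, once $\xi_t$ is announced, use (ii) to choose a child $\pi_t$ of $\pi_{t-1}$ with
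\[
\|P_{V_t}a_{\pi_t}\|^2\le2N\theta/n\le\eta^2/(4N^2),
\]
and set $e_t=a_{\pi_t}-P_{V_t}a_{\pi_t}$. For $t\le T$, answer with $S_1+\dots+S_t$ in place of $S$.

For $j>t$, both $e_{j-1}$ and $e_j$ are orthogonal to $V_t$, so $\Pi_tS_j=0$. Hence all answers agree with the final instance. That instance satisfies~\eqref{eq:admissible} and $\la e_N,\hat x\ra=0$, so Lemma~\ref{lm:geometry} applies.

\subsection{Randomized methods}

Choose $\pi$ uniformly and set $e_j=a_{\pi_j}$. Independently, let $\Gamma\in(\R^{2n})^{\otimes(i+1)}$ have independent standard Gaussian entries. The unit sphere of $\R^{2n}$ has a $\frac1{2(i+1)}$-net of size at most $(4i+5)^{2n}$, and $\|\Gamma\|_\op$ is at most twice the largest value of $|\Gamma|$ on tuples from this net. A union bound gives $\|\Gamma\|_\op\le C_2\sqrt n$ with probability at least $7/8$. Set
\[
E=\sigma\Gamma,\qquad\sigma=\eta/(C_2\sqrt n).
\]
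Then~\eqref{eq:admissible} holds with probability at least $7/8$. We run the method on every realization, extending it arbitrarily to answers that come from no valid instance. Fix its seed.

\medskip\noindent\emph{Two laws.}
Let $\Pi'_t=\Pi_t-\Pi_{t-1}$ and $Y_t=\Pi'_t(S+E)$. The point $\xi_t$ and the projection $\Pi'_t$ are functions of $Y_{<t}=(Y_1,\dots,Y_{t-1})$. Orthogonal components of a standard Gaussian are independent. By induction on $t$, it follows that given $(\pi,Y_{<t})$ the tensor $(I-\Pi_{t-1})\Gamma$ is standard Gaussian on the range of $I-\Pi_{t-1}$. Thus, under the true law $\mathbb P$,
\[
Y_t\mid(\pi,Y_{<t})\ \sim\ \mathcal N(\Pi'_tS,\ \sigma^2\Pi'_t).
\]
Define a second law $\mathbb Q$ in the same way, with the same prior on $\pi$, but with conditional mean $\Pi'_t\sum_{j\le t}S_j$. On $(\pi,Y_{<t})$, the density of $\mathbb P$ with respect to $\mathbb Q$ is $\prod_{s<t}Z_s$, where $Z_s$ is the ratio of the two conditional Gaussian densities. A Gaussian integral gives
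\begin{equation}\label{eq:second}
\mathbb E_{\mathbb Q}[Z_s^2\mid\pi,Y_{<s}]=e^{\omega_s},\qquad\omega_s=\sigma^{-2}\Big\|\Pi'_s\sum_{j>s}S_j\Big\|_F^2 .
\end{equation}

\noindent\emph{Bad events.}
For a number $\Theta$ chosen below and $t=1,\dots,N$, let
\[
\mathcal B_t=\big\{\|P_{V_t}e_j\|^2>2N\Theta^t/n\ \text{ for some } j\ge t\big\}.
\]
This event is determined by $(\pi,Y_{<t})$. For vectors $u_l$ of norm at most $2$,
\[
\|\Pi_s(u_1\otimes\dots\otimes u_{i+1})\|_F^2=\prod_l\|u_l\|^2-\prod_l\big(\|u_l\|^2-\|P_su_l\|^2\big)\le4^i\sum_l\|P_su_l\|^2 .
\]
For $j>s$, the factors of $S_j$ involve only $e_{j-1}$ and $e_j$. So outside $\mathcal B_s$ we have $\|\Pi_sS_j\|_F^2\le CN\Theta^s/n$, and the triangle inequality gives $\omega_s\le C_3N^3\Theta^s/\eta^2$. The dimension has cancelled from this bound, so we may now choose
\[
\Theta=\max\{8C_3,64\}N^3/\eta^2,\qquad n=\max\{n_0,\lceil16\Theta^{2N}\rceil\}=\exp(O(N\log N)).
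\]
Lemma~\ref{lm:tree} then applies with $\theta=\Theta^t$ for all $t\le N$, and $\omega_s\le\Theta^{s+1}/8$ outside $\mathcal B_s$.

\medskip\noindent\emph{Change of measure.}
Under $\mathbb Q$, the law of $Y_{<t}$ depends on the path only through $\pi_0,\dots,\pi_{t-1}$. So for $j\ge t$, given $Y_{<t}$ and $\pi_0,\dots,\pi_{j-1}$, the node $\pi_j$ is a uniform child of $\pi_{j-1}$. Lemma~\ref{lm:tree}(ii) yields
\[
\mathbb Q(\mathcal B_t)\le6N^2e^{-\Theta^t/2}.
\]
Applying~\eqref{eq:second} for $s=t-1,\dots,1$ in turn gives
\[
\mathbb E_{\mathbb Q}\prod_{s<t}\big(Z_s^2\mathbf 1_{\mathcal B_s^c}\big)\le\exp\Big(\tfrac18\sum_{s<t}\Theta^{s+1}\Big)\le e^{\Theta^t/4}.
\]
By the Cauchy--Schwarz inequality,
\[
\mathbb P\Big(\mathcal B_t\setminus\bigcup_{s<t}\mathcal B_s\Big)
=\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal B_t}\prod_{s<t}Z_s\mathbf 1_{\mathcal B_s^c}\Big]
\le3Ne^{-\Theta^t/8}.
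\]
Summing over $t$ gives $\mathbb P(\mathcal B_N)\le3N^2e^{-\Theta/8}\le1/8$. Outside $\mathcal B_N$, since $\hat x\in V_N$ and $\|\hat x\|^2\le2N$,
\[
\la e_N,\hat x\ra^2\le4N^2\Theta^N/n\le1/16 .
\]
So for every seed, with probability at least $3/4$, the instance satisfies~\eqref{eq:admissible} and the gap bound of Lemma~\ref{lm:geometry} holds. By Fubini's theorem, some fixed instance satisfying~\eqref{eq:admissible} obeys that bound with probability at least $3/4$ over the seed.

\subsection{Rescaling}

Let $s=D/(4\sqrt N)$. Replace $\X$ by $s\X$ and $F$ by $\xi\mapsto c'\delta s^iF(\xi/s)$. For a small constant $c'$, Lemma~\ref{lm:geometry} gives the norm bounds in the theorem. Queries to the two instances are equivalent, and the gap is multiplied by $c'\delta D^{i+1}(4\sqrt N)^{-(i+1)}$. This turns $N^{1-i}$ into a constant times $\delta D^{i+1}N^{-(3i-1)/2}$, and $N^{-i}$ into a constant times $\delta D^{i+1}N^{-(3i+1)/2}$. Since $N\le2T$, the proof is complete. \qed

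\section{Proofs of Lemmas~\ref{lm:korn},~\ref{lm:trust}, Theorem~\ref{thm:odd} and Corollary~\ref{cor:which}}

\subsection{Proof of Lemma~\ref{lm:korn}}

Choose $u_1,\dots,u_m\in U$ whose convex hull contains $2(y-x)$, $2(y'-x)$ and $z$. Let $V$ be the matrix with these columns, and put $\Phi(\alpha)=V^\top(F(x+V\alpha)-F(x))$. This map is monotone on the unit $\ell_1$ ball of $\R^m$. For a basis vector $\mathbf e_j$ and a sign $\sigma$, the hypothesis reads $\sigma\Phi_j(\sigma\mathbf e_j)\le\beta$.

Define matrices $A,B$ by $\Phi_l(\sigma\mathbf e_j)=A_{lj}+\sigma B_{lj}$. Monotonicity between $\sigma\mathbf e_j$ and $\tau\mathbf e_l$ gives
\[
\tau A_{lj}+\sigma A_{jl}+\sigma\tau(B_{lj}+B_{jl})\le2\beta\qquad\text{for all }\sigma,\tau\in\{\pm1\}.
\]
Averaging over $\sigma$ shows that $|A_{lj}|\le2\beta$. Averaging over the pairs $(\sigma,\tau)$ and $(-\sigma,-\tau)$ shows that $|B_{lj}+B_{jl}|\le2\beta$. Let $W=(B-B^\top)/2$ and $\tilde\Phi(\alpha)=\Phi(\alpha)-W\alpha$. Since $W$ is skew-symmetric, $\tilde\Phi$ is monotone. Moreover, $\|\tilde\Phi(\pm\mathbf e_j)\|_\infty\le3\beta$ for all $j$.

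Let $\|\alpha\|_1\le1/2$, and choose $l,\tau$ with $\tau\tilde\Phi_l(\alpha)=\|\tilde\Phi(\alpha)\|_\infty$. Then
\[
0\le\la\tilde\Phi(\alpha)-\tilde\Phi(\tau\mathbf e_l),\alpha-\tau\mathbf e_l\ra\le-\tfrac12\|\tilde\Phi(\alpha)\|_\infty+\tfrac92\beta ,
\]
so $\|\tilde\Phi(\alpha)\|_\infty\le9\beta$. Finally, write $y+t(y'-y)=x+V\alpha_t$ and $z=V\omega$, where $\alpha_t$ is affine in $t$, $\|\alpha_t\|_1\le1/2$ and $\|\omega\|_1\le1$. Then
\[
\la F(x+V\alpha_t),z\ra=\la F(x),z\ra+\la W\alpha_t,\omega\ra+\la\tilde\Phi(\alpha_t),\omega\ra .
\]
The first two terms are affine in $t$, and the last is at most $9\beta$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lm:trust}}

\begin{lemma}\label{lm:oned}
There is a constant $C_p\ge1$ with the following property. Let $g$ be a $C^{p-1}$ function on an interval $J$ with $[0,1]\subseteq J\subseteq[-2,2]$. If $g^{(p-1)}$ is $\beta$-Lipschitz on $J$ and $|g|\le\beta$ on $[0,1]$, then on $J$ we have $|g|\le C_p\beta$, and $g'$ is $C_p\beta$-Lipschitz.
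\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $p-1$. Then $|g(t)-P(t)|\le\beta|t|^p$, and $(g-P)'$ is $2^{p-2}\beta$-Lipschitz on $J$. In particular, $|P|\le2\beta$ on $[0,1]$. All norms on polynomials of degree at most $p-1$ are equivalent, so $|P|+|P''|=O(\beta)$ on $[-2,2]$.
\end{proof}

Let $y^*$ solve $\VI(H,K)$. For $x\in K$ define $\mathcal E(x)=\la H(x)-H(y^*),x-y^*\ra$. Then
\begin{equation}\label{eq:energy}
\lambda\|x-y^*\|^2\le\mathcal E(x)\le\la H(x),x-y^*\ra .
\end{equation}
We show that $\mathcal E(x)\le\Delta$ whenever the while condition is tested. This proves the lemma, since each round takes $O(1)$ queries and halves $\Delta$, and at termination~\eqref{eq:energy} gives $\|x-y^*\|\le\zeta$.

The invariant holds initially by~\eqref{eq:energy}. Suppose that it holds at the start of a round. Then $\|y^*-x\|\le s/2$, and the condition on $\lambda$ gives
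\begin{equation}\label{eq:small}
\sum_{i\in\I}\delta_is^{i+1}\le\lambda s^2/32\le\Delta/8 .
\end{equation}
Also $\Ball(x,s)\subset\X_\rho$. By Taylor's formula and~\eqref{eq:small},
\begin{equation}\label{eq:psi}
|\psi_x(u)-\hat\psi_x(u)|\le\Delta/8\qquad\text{for }\|u\|\le s .
\end{equation}
The polynomial $\hat\psi_x$ is even and vanishes at $0$. So $U$ is compact and symmetric, and $Q$ is a compact convex set containing $x$. Differences of points of $Q$ lie in $\conv U\subset\Ball(0,s)$.

\medskip\noindent\emph{Step 1: $Q$ contains $y^*$.}
Let $h=y^*-x$ and $g(t)=\la F(x+th)-F(x),h\ra$ for $|t|\le2$. This function is nondecreasing, with $g(0)=0$ and $g(1)\le\mathcal E(x)\le\Delta$. By~\eqref{eq:small}, $g^{(p-1)}$ is $\Delta$-Lipschitz. Lemma~\ref{lm:oned} gives $\psi_x(2h)=g(2)-g(-2)\le2C_p\Delta$. By~\eqref{eq:psi}, $2h\in U$, so $y^*\in Q$.

\medskip\noindent\emph{Step 2: the Newton model is accurate on $Q$.}
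By~\eqref{eq:reflect} and~\eqref{eq:psi}, Lemma~\ref{lm:korn} applies with $\beta=7C_p\Delta$. Take $y,\bar y\in Q$ and $z\in\conv U$. After subtracting an affine function, $t\mapsto\la F(y+t(\bar y-y)),z\ra$ is bounded by $63C_p\Delta$ on $[0,1]$. Its derivative of order $p-1$ is $\Delta$-Lipschitz by~\eqref{eq:small}. By Lemma~\ref{lm:oned}, its first derivative is $63C_p^2\Delta$-Lipschitz. Let $y^+=y+\theta(\bar y-y)$ with $\theta\in[0,1]$, and let $\ell$ be the model built at $y$. Then
\begin{equation}\label{eq:newton}
|\la H(y^+)-\ell(y^+),z\ra|\le32C_p^2\theta^2\Delta+\theta\delta_1s^2\le\frac{\theta^2\Delta}{8\theta_0}+\frac{\theta\Delta}8 .
\end{equation}

\noindent\emph{Step 3: the Newton steps halve the bound.}
Let $\gamma(y)=\max_{z\in Q}\la H(y),y-z\ra$. The affine operator $\ell$ is monotone, because $F$ is monotone near $y$ and $\lambda\ge\delta_1$. So for each $z\in Q$, the function $y'\mapsto\la\ell(y'),y'-z\ra$ is convex. It is at most $\gamma(y)$ at $y$, and at most $0$ at the solution $\bar y$ of $\VI(\ell,Q)$. Hence it is at most $(1-\theta)\gamma(y)$ at $y^+$. Applying~\eqref{eq:newton} to the vector $y^+-z$ and maximizing over $z$, we obtain
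\[
\gamma(y^+)\le(1-\theta)\gamma(y)+\frac{\theta^2\Delta}{8\theta_0}+\frac{\theta\Delta}8 .
\]
The first step has $\theta=1$ and gives $\gamma\le\Delta/(4\theta_0)$. Each later step gives $\gamma(y^+)\le(1-\theta_0)\gamma(y)+\theta_0\Delta/4$. After $k\ge\theta_0^{-1}\ln\theta_0^{-1}$ such steps,
\[
\gamma(y)\le(1-\theta_0)^k\frac\Delta{4\theta_0}+\frac\Delta4\le\frac\Delta2 .
\]
Since $y^*\in Q$,~\eqref{eq:energy} yields $\mathcal E(y)\le\gamma(y)\le\Delta/2$. This restores the invariant. \qed

\subsection{Proof of Theorem~\ref{thm:odd}}

Set $r=D/T^{3/2}$, $\mu_*=2^{2p+3}\e/D^2$ and $\zeta=\min\{D/(8T^2),\e/M\}$. Let $m\ge0$ be the least integer with $2^m\mu_*\ge M/\zeta$. Testing the inequality that defines $x(\mu)$ at $x_0$ gives $\|x(\mu)-x_0\|\le M/\mu$. So $u=x_0$ is a valid input for Lemma~\ref{lm:outer}. In every local call,
\[
\lambda\ge T\mu_*\ge32\cdot4^{p-1}\sum_{i\in\I}\delta_ir^{i-1},
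\]
so Lemma~\ref{lm:trust} applies. The numbers $m$ and $\log(D/\zeta)$, and the cost of one local call, are all $O(\log(T+MD/\e))$. This gives the query bound.

For $z\in\X$, the gradient of $x\mapsto\la F(x),x-z\ra$ has norm at most $M$ on $\X$. Hence $\res$ is $M$-Lipschitz, and the output $\hat x$ satisfies
\[
\res(\hat x)\le\res(x(\mu_*))+M\zeta\le\mu_*D^2+\e=O(\e).
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:which}}

Sufficiency, with the stated exponent, follows from Theorems~\ref{thm:upper} and~\ref{thm:odd} with $\delta_i=0$ for $i\in\mathcal S$.

For necessity, let $i\le p-1$ be missing from $\mathcal S$, with $i$ odd if $\rho=\infty$. The oracle without order $i$ can simulate the given one. The instances of Theorem~\ref{thm:lower}(a) for $\rho=0$, and of Theorem~\ref{thm:lower}(b) for $\rho=\infty$, admit the bounds $L_{p-1}=0$ and $M=\delta D^i$. They require $\Omega((MD/\e)^{2/(3i+1)})$ queries. As $\e\to0$, this exceeds every power of $\log(2+MD/\e)$, so $\mathcal S$ is not sufficient. \qed

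\end{document}
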